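# The Tails of the Bass Measure

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Bass martingale is a monotone function of a Brownian motion whose initial law, the Bass measure, is given only implicitly by the two marginals. This law can have heavy tails even when the marginals are compactly supported. We show how to read its tails off the marginals. On the line, we combine model-free bounds on conditional tail probabilities into an explicit length. We prove that this length gives the distances between quantiles of the Bass measure, up to a universal factor and a Gaussian error term, with no regularity assumption. This yields a necessary and sufficient condition for each moment to be finite, and shows that moving the marginals apart in convex order never destroys a moment. For rotation invariant marginals in dimension $d\ge2$, under a mild condition on the tail of the target, we obtain a moment criterion in closed form.

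## 1. Introduction

The martingale Benamou–Brenier problem [3] selects, among martingales with initial law $\mu_0$ and terminal law $\mu_1$, the one most correlated with Brownian motion. For irreducible marginals the solution has the form $M_t=\mathbb E[F(B_1)\mid B_t]$, where $F$ is the gradient of a convex function and $B$ is a Brownian motion [4]. In the original construction of Bass [7], $B$ starts from a point. In general it starts from a law $\alpha$, the *Bass measure*.

Hasenbichler, Joseph, Loeper, Obłój and Pammer [11] compute $F$ and $\alpha$ by their Martingale Sinkhorn algorithm. Much of the difficulty in their analysis comes from the fact that $\alpha$ need not have moments. For the uniform laws on a disk and on its boundary circle they find that $\alpha$ has infinite variance, and in a variant it has infinite mean. These examples are solved explicitly. We ask what happens in general:

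> *Can the tails of the Bass measure be read off the marginals, without solving for it?*

On the line the answer is yes, for all marginals. The marginals force any monotone martingale coupling to keep different starting points apart. We show that these constraints account for the whole spread of the Bass measure, up to a universal factor and a Gaussian error. For rotation invariant marginals in higher dimension the formula is different and simpler, because rotating mass also uses up the gap between the marginals. This second mechanism is the one behind the examples of [11].

Section 2 sets up the problem, states the results and discusses earlier work. Section 3 treats the line and Section 4 higher dimensions. Section 5 evaluates the criteria in examples, and Appendix A collects elementary Gaussian estimates.

**Notation.** For $q>0$, $\mathcal P_q$ is the set of probability measures with finite $q$-th moment, and $\le_{\rm cx}$ is the convex order. A law $\nu$ on $\mathbb R$ has distribution function $G_\nu$ and left-continuous quantile function $Q_\nu$. We write $\gamma$ for the standard Gaussian law and $Z$ for a random vector with this law. On the line, $\varphi$ is its density, $\Psi(t)=\gamma(t,\infty)$, and $\ell=\Psi^{-1}$, with $\ell(0)=\infty$.

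## 2. The Bass system and the size of the Bass measure

### 2.1. Bass pairs

Let $\mu_0,\mu_1\in\mathcal P_1(\mathbb R^d)$, where $\mu_1$ is not a Dirac mass. A *Bass pair* for $(\mu_0,\mu_1)$ consists of the gradient $F$ of a finite convex function and a probability measure $\alpha$ such that

$$\mu_0=(F*\gamma)_\#\alpha,\qquad \mu_1=F_\#(\alpha*\gamma).\tag{1}$$

This is the martingale Schrödinger system of [11]. It is shown there that a Bass pair exists if the marginals are in convex order, irreducible, and in $\mathcal P_p$ for some $p>1$. On the line it is then unique up to translation. For existence on the line under first moments, see [1]. Our proofs use only (1), so the estimates hold for every Bass pair.

### 2.2. A length built from the marginals

Let $d=1$. For $u\in[0,1]$ and $y\in\mathbb R$ put

$$W(u,y)=\int (y-z)^+\,\mu_1(dz)-uy+\int_0^uQ_{\mu_0}.$$

Suppose that $U$ is uniform on $(0,1)$, $Y\sim\mu_1$ and $\mathbb E[Y\mid U]=Q_{\mu_0}(U)$. The last two terms of $W$ equal $\mathbb E[Y-y;\,U\le u]$, so

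$$W(u,y)=\mathbb E[(Y-y)^+;\,U\le u]+\mathbb E[(y-Y)^+;\,U>u].\tag{2}$$

Thus $W\ge0$ measures an amount of crossing that is the same for all martingale couplings. For $u\in(0,1)$ define

$$p_+(u,y)=\inf_{u'>u,\ y'<y}\frac{W(u',y')}{(u'-u)(y-y')},\qquad p_-(u,y)=\inf_{u'<u,\ y'>y}\frac{W(u',y')}{(u-u')(y'-y)}.$$

If $Y$ is stochastically increasing in $U$, these numbers bound $\mathbb P(Y\ge y\mid U=u)$ and $\mathbb P(Y\le y\mid U=u)$ respectively.

Say that $y$ *separates* $u$ from $\tilde u$ if $p_+(u,y)<1$ and $p_-(\tilde u,y)<1$. Set

$$\delta(u,\tilde u)=0\vee\sup\big\{\ell(p_+(u,y))+\ell(p_-(\tilde u,y)):\ y\text{ separates }u\text{ from }\tilde u\big\},$$

$$\rho(u,\tilde u)=\sup\Big\{\sum_{k=1}^n\delta(t_{k-1},t_k):\ u=t_0<\dots<t_n=\tilde u\Big\},\qquad \rho(u,u)=0.$$

The length $\rho$ depends only on the marginals. It is nonnegative and superadditive, and it is unchanged when both marginals are rescaled by the same factor.

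### 2.3. Main Results

**Theorem 2.1 (Quantiles of the Bass measure).** *There is a universal constant $C$ with the following property. Let $(F,\alpha)$ be a Bass pair on the line and let $0<\varepsilon<u_0<u_1<1-\varepsilon$. Then*

$$\rho(u_0,u_1)\ \le\ Q_\alpha(u_1)-Q_\alpha(u_0)\ \le\ C\rho(u_0-\varepsilon,u_1+\varepsilon)+C\sqrt{\log\frac{m}{\varepsilon^3h}},$$

*where $h=Q_{\mu_1}(u_1)-Q_{\mu_1}(u_0)$ and $m=\frac12\iint|y-y'|\,\mu_1(dy)\mu_1(dy')$. If $h=0$, the right-hand side is $+\infty$.*

Write $\Delta_\alpha(\varepsilon)=Q_\alpha(1-\varepsilon)-Q_\alpha(\varepsilon)$ and $\rho(\varepsilon)=\rho(\varepsilon,1-\varepsilon)$. Since $\mu_1$ is not a Dirac mass, the theorem gives, for all sufficiently small $\varepsilon$,

$$\rho(\varepsilon)\le\Delta_\alpha(\varepsilon)\le C\rho(\varepsilon/2)+2C\sqrt{\log(1/\varepsilon)}.\tag{3}$$

The error term has the order of $\Delta_\gamma(\varepsilon)$. Since $\alpha\in\mathcal P_q$ exactly when $\Delta_\alpha\in L^q(0,\frac12)$, we obtain the following.

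**Corollary 2.2 (Moments).** *For every $q>0$,*

$$\alpha\in\mathcal P_q(\mathbb R)\iff\int_0^{1/2}\rho(\varepsilon)^q\,d\varepsilon<\infty.$$

*Moreover, $\alpha$ is sub-Gaussian if and only if $\rho(\varepsilon)=O(\sqrt{\log(1/\varepsilon)})$.*

The next consequence does not mention $\rho$.

**Corollary 2.3 (Comparison).** *Let $\mu_0'\le_{\rm cx}\mu_0\le_{\rm cx}\mu_1\le_{\rm cx}\mu_1'$ on the line. Let $\alpha$ and $\alpha'$ be Bass measures for $(\mu_0,\mu_1)$ and $(\mu_0',\mu_1')$. For all sufficiently small $\varepsilon$,*

$$\Delta_{\alpha'}(\varepsilon)\le C\Delta_\alpha(\varepsilon/2)+2C\sqrt{\log(1/\varepsilon)}.$$

*In particular, $\alpha'$ has every moment that $\alpha$ has, and it is sub-Gaussian if $\alpha$ is.*

*Proof.* The put function $y\mapsto\int(y-z)^+\mu(dz)$ increases with $\mu$ in convex order. Its convex conjugate $u\mapsto\int_0^uQ_\mu$ therefore decreases. Hence $W'\ge W$, so $p'_\pm\ge p_\pm$ and $\rho'\le\rho$. Apply (3) to both pairs. ∎

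The lower bound in Theorem 2.1 is short, and the work lies in the upper bound. The difficulty is that $\alpha$ and $dF$ may vary at arbitrary exponential rates, and that one of the two terms in $\delta$ may be negative. We cover the line by windows whose lengths are adapted to $\alpha\otimes dF$. Each window contains a bottleneck. Over $N$ consecutive windows the bottlenecks yield a gain of order $\sqrt N$ window lengths, while the negative term is paid only once.

Now let $d\ge2$. A Bass pair is *radial* if $\alpha$ is rotation invariant and $F(b)=\phi(|b|)\,b/|b|$, with $\phi\ge0$ nondecreasing. Irreducible rotation invariant marginals in $\mathcal P_p$, $p>1$, have such a pair, since the algorithm of [11] started from $|x|^p$ produces only radial potentials. See also [13, Section 3].

Let $Q_0$, $Q_1$ and $a$ be the quantile functions of the Euclidean norm under $\mu_0$, $\mu_1$ and $\alpha$. For $u\in[0,1)$ put

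$$T_i(u)=\int_u^1Q_i,\qquad \kappa(u)=1-\frac{T_0(u)}{T_1(u)},\qquad \kappa_*(u)=\min_{[0,u]}\kappa.$$

**Theorem 2.4 (Rotation invariant marginals).** *Let $(F,\alpha)$ be a radial Bass pair in dimension $d\ge2$. Then $\kappa_*>0$, and for $0<\varepsilon\le\frac14$,*

$$a(1-\varepsilon)-a(1-2\varepsilon)\le C_d\Big(\kappa_*(1-\varepsilon)^{-1/2}+\sqrt{\log(1/\varepsilon)}\Big),\tag{4}$$

$$d+a(1-\varepsilon/2)^2\ge\frac{\varepsilon\,Q_1(1-\varepsilon)}{4\pi\,T_1(1-\varepsilon)}\cdot\frac1{\kappa(1-\varepsilon)}.\tag{5}$$

*For $q>0$, the condition $\int_0^1\kappa_*^{-q/2}<\infty$ implies $\alpha\in\mathcal P_q$. It is equivalent to $\alpha\in\mathcal P_q$ whenever*

$$\limsup_{u\to1}\frac{T_1(u)}{(1-u)Q_1(u)}<\infty.\tag{T}$$

Condition (T) concerns $\mu_1$ alone. It holds if $\mu_1$ is compactly supported, is Gaussian, or has a regularly varying tail of index greater than one.

Finally, the heavy tail in the disk example cannot be removed by choosing another target in the disk, symmetric or not.

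**Proposition 2.5.** *Let $d\ge2$. Suppose that $\mu_0$ is rotation invariant and absolutely continuous, and that $\mu_1$ is supported in the closed unit ball. For every Bass pair and every $q\ge1$,*

$$\int|b|^q\,\alpha(db)\ge\int\Big(\frac{(d-1)|x|^2}{1-|x|^2}\Big)^{q/2}\mu_0(dx).$$

*In particular, $\alpha\notin\mathcal P_2$ if $\mu_0$ is uniform on the ball.*

On the line, by contrast, the uniform laws on an interval and on its two endpoints have Bass measure $\gamma$.

We do not obtain two-sided bounds for general marginals in dimension $d\ge2$, and we have not optimised the constants.

### 2.4. Related Literature

Moments of $\alpha$ enter the theory in several places. For marginals in $\mathcal P_2$, the Bass functional of [6] has a minimiser exactly when there is a Bass measure in $\mathcal P_2$. Corollary 2.2 decides this on the line. The same moment condition appears in the study of the gradient flow of that functional [5].

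Beiglböck, Hasenbichler and Pammer [8] showed that in dimension $d\ge2$ two Bass martingales can share their marginals, one of them not being optimal. They also showed that a Bass martingale with $\alpha,\mu_1\in\mathcal P_2$ is optimal.

The only general criterion in terms of the marginals that we know of gives bounded support. It requires $\operatorname{supp}\mu_0$ to be a compact subset of the interior of the convex hull of $\operatorname{supp}\mu_1$; see [8, Section 2]. The analysis in [2] of the iteration of Conze and Henry-Labordère [10] takes place in this setting. Outside it we know only of examples, the closest to this paper being those of [11].

Bounding a probability by an optimised ratio of option prices, as in $p_\pm$, is a standard device in robust hedging [9]. The function $\sigma$ of Proposition 5.1 below is, up to a constant factor, a one-step version of Dupire's local volatility, and $\lambda$ is its Lamperti transform.

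## 3. The Bass measure on the line

Take $F$ right-continuous and let $\beta=dF$. Let $U$ be uniform and independent of $Z$, and set $Y=F(Q_\alpha(U)+Z)$. By (1), $Y\sim\mu_1$, and $\mathbb E[Y\mid U]$ is a nondecreasing function of $U$ with law $\mu_0$. It therefore equals $Q_{\mu_0}(U)$, and (2) applies.

### 3.1. The lower bound

**Lemma 3.1.** *If $y$ separates $u$ from $\tilde u$, then $Q_{\mu_0}(u)<y<Q_{\mu_0}(\tilde u)$ and*

$$\ell(p_+(u,y))+\ell(p_-(\tilde u,y))\le Q_\alpha(\tilde u)-Q_\alpha(u).$$

*Proof.* Let $u'>u$ and $y'<y$. By (2), $W(u',y')\ge\mathbb E[(Y-y')^+;\,u<U\le u']$. This expectation is at least $(u'-u)(Q_{\mu_0}(u)-y')$. Hence $p_+(u,y)<1$ forces $y>Q_{\mu_0}(u)$.

By monotonicity, the same expectation is at least $(u'-u)(y-y')\,\mathbb P(F(Q_\alpha(u)+Z)\ge y)$. Arguing in the same way with the second term of (2) gives $y<Q_{\mu_0}(\tilde u)$, and altogether

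$$\mathbb P\big(F(Q_\alpha(u)+Z)\ge y\big)\le p_+(u,y),\qquad \mathbb P\big(F(Q_\alpha(\tilde u)+Z)\le y\big)\le p_-(\tilde u,y).$$

Both bounds are below one, so $\{F\ge y\}$ is a half-line with a finite endpoint $b$. Thus $\Psi(b-Q_\alpha(u))\le p_+(u,y)$ and $\Psi(Q_\alpha(\tilde u)-b)\le p_-(\tilde u,y)$. Apply $\ell$ and add. ∎

Summing over a partition proves the lower bound in Theorem 2.1. In particular, $\rho$ is finite.

### 3.2. Reductions

For the upper bound we assume $h>0$. Rescale so that $m=1$, and translate the Bass pair so that $Q_\alpha(u_0)=0$. Put

$$D=Q_\alpha(u_1),\qquad H=\log\frac1{\varepsilon^3h}.$$

Since $1=\int G_{\mu_1}(1-G_{\mu_1})\ge\varepsilon^2h$, we have $H\ge\log(1/\varepsilon)\ge\log2$. Also $G_\alpha(s)\in[u_0,u_1)$ for $s\in[0,D)$.

Fix $L_0=1000$ and $N=(40L_0)^2$. We will choose a small universal constant $\eta>0$, and then a large universal constant $C_0$. We may assume

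$$D^2\ge C_0H,\tag{6}$$

as otherwise the upper bound holds. It remains to show $D\le C\rho(u_0-\varepsilon,u_1+\varepsilon)$.

By (2) and Fubini's theorem, $V(s,r):=W(G_\alpha(s),F(r))$ is given by

$$V(s,r)=\iint_{a\le s,\ b>r}\Psi(b-a)\,\alpha(da)\beta(db)+\iint_{a>s,\ b\le r}\Psi(a-b)\,\alpha(da)\beta(db).\tag{7}$$

This expression is symmetric under the exchange of $(\alpha,s)$ and $(\beta,r)$.

**Lemma 3.2 (One deep bottleneck).** *If $V(c,c)\le e^{-\eta D^2}$ for some $c\in[0,D)$, then $\delta(u_0-\varepsilon,u_1+\varepsilon)\ge\sqrt\eta\,D/2$.*

*Proof.* Let $u'=G_\alpha(c)$, $y'=F(c)$ and $w=W(u',y')$. By (6),

$$\frac{8w}{\varepsilon^2h}\le e^{-\eta D^2/2},$$

and in particular $w\le\varepsilon h/8$. Either $y'+h/2\le Q_{\mu_1}(u_1)$ or $y'-h/2\ge Q_{\mu_1}(u_0)$.

In the first case take $y=y'+\varepsilon h/8$. The point $(u',y')$ gives $p_+(u_0-\varepsilon,y)\le8w/(\varepsilon^2h)$. With $t=u_1-u'$ we have

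$$W(u',y'+h/2)=w+\int_{y'}^{y'+h/2}(G_{\mu_1}-u')\le\frac h2\Big(t+\frac\varepsilon4\Big).$$

Since $t+\varepsilon\le1$, it follows that

$$p_-(u_1+\varepsilon,y)\le\frac{t+\varepsilon/4}{(t+\varepsilon)(1-\varepsilon/4)}\le\frac{t+\varepsilon/4}{t+3\varepsilon/4}\le1-\frac\varepsilon2.$$

In the second case take $y=y'-\varepsilon h/8$ and use $G_{\mu_1}\ge u_0$ on $[y'-h/2,y']$. This gives the same two bounds with $p_+$ and $p_-$ exchanged.

In both cases Lemma A.1 and (6) yield

$$\delta(u_0-\varepsilon,u_1+\varepsilon)\ge\sqrt{\eta D^2/2-2}-\sqrt{2H}\ge\sqrt\eta\,D/2.\qquad∎$$

From now on we may therefore assume

$$V(c,c)>e^{-\eta D^2}\quad\text{for all }c\in[0,D).\tag{8}$$

We next discard the part of $\beta$ outside $[0,D]$. We have $\alpha(-\infty,0]\ge\varepsilon$ and $\alpha[D,\infty)\ge\varepsilon$, so

$$1=m=\int G_{\alpha*\gamma}(1-G_{\alpha*\gamma})\,d\beta\ge\varepsilon^2\int\Psi(-b)\Psi(b-D)\,\beta(db).$$

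Consequently,

$$\beta[0,D]\le4\varepsilon^{-2},\qquad \int_{b>D}\Psi(b-D)\,d\beta+\int_{b<0}\Psi(-b)\,d\beta\le2\varepsilon^{-2}.\tag{9}$$

Let $\beta'$ be the restriction of $\beta$ to $[0,D]$, and define $V'$ by (7) with $\beta'$ in place of $\beta$. For $s,r\in[D/4,3D/4]$, Lemma A.1, (9) and (6) give

$$V(s,r)-V'(s,r)\le2\varepsilon^{-2}e^{-D^2/32}\le e^{-D^2/64}.\tag{10}$$

For small $\eta$, (8) then implies $V(c,c)\le2V'(c,c)$ on $[D/4,3D/4]$.

### 3.3. Two monotone functions

Instead of constructing a partition for $\rho$, we study its value functions. For $s\in[0,D)$ put

$$\xi(s)=\rho(u_0,G_\alpha(s)),$$

$$\zeta(s)=\sup\big\{\rho(u_0,u)+\ell(p_+(u,F(s))):\ u\in[u_0,u_1],\ p_+(u,F(s))<1\big\},$$

with $\sup\emptyset=-\infty$. Both functions are nondecreasing, and $0\le\xi\le\rho(u_0,u_1)$. For now $\zeta$ may take infinite values.

**Lemma 3.3.** *Let $0\le s<r<D$ and $c,c'\in(s,r)$. Then*

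$$\Psi\big(\zeta(r)-\xi(s)\big)\,\alpha(s,c]\,\beta(c',r]\le V(c,c'),\tag{11}$$

$$\Psi\big(\xi(r)-\zeta(s)\big)\,\alpha(c,r]\,\beta(s,c']\le V(c,c').\tag{12}$$

*Proof.* Each inequality is trivial unless $V(c,c')$ is smaller than the product of the two masses. In that case let $p<1$ be the ratio of $V(c,c')$ to this product.

For (11), we have $p_+(G_\alpha(s),F(r))\le p$. Hence $\zeta(r)\ge\xi(s)+\ell(p)$.

For (12), we have $p_-(G_\alpha(r),F(s))\le p$. If $u$ is admissible in the definition of $\zeta(s)$, then $F(s)$ separates $u$ from $G_\alpha(r)$. So $u<G_\alpha(r)$ by Lemma 3.1, and superadditivity gives

$$\xi(r)\ge\rho(u_0,u)+\ell(p_+(u,F(s)))+\ell(p).$$

Take the supremum over $u$. If there is no admissible $u$, the left side of (12) is zero. ∎

### 3.4. Adapted windows

**Lemma 3.4 (Windows).** *For every $c\in[D/3,2D/3]$ there is $L=L(c)\in[L_0,L_0\sqrt{2\eta}\,D]$ such that, with $J=[c-L,c+L]$ and $M=\alpha(J)\beta(J)$:*

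1. *$M>0$, and $V(c',c')\le M\exp(-2-L^2/L_0^2)$ for some $c'\in J$;*
2. *$V(s,s)\le Me^{L^2}$ for $s=c\pm2L$;*
3. *$\xi(c+10L)-\zeta(c-10L)\ge-4L$ and $\zeta(c+10L)-\xi(c-10L)\ge-4L$.*

*Proof.* Let $M(R)=\alpha[c-R,c+R]\,\beta'[c-R,c+R]$. This function is bounded and upper semicontinuous. Choose $L\ge L_0$ maximising $M(R)e^{-R^2/L_0^2}$ over $R\ge L_0$, and call the maximum $M^*$. Then $M(R)\le M^*e^{1+R^2/L_0^2}$ for all $R\ge0$.

For a pair $(a,b)$ write $t=|a-b|$ and $z=\max(|a-c|,|b-c|)$. We obtain

$$\iint e^{-2z^2/L_0^2}\,d\alpha\,d\beta'=\int_0^\infty M(R)\,\frac{4R}{L_0^2}\,e^{-2R^2/L_0^2}\,dR\le6M^*.\tag{13}$$

*Claim 1.* Integrate $V'(c',c')$ over $|c'-c|\le L_0$. A pair contributes only when $c'$ lies between $a$ and $b$. Such $c'$ form a set of length at most $t$, which is empty unless $z\le t+L_0$. In that case

$$t\Psi(t)\le\varphi(t)\le22\,e^{-2z^2/L_0^2}.$$

By (13), some such $c'$ satisfies

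$$V(c',c')\le2V'(c',c')\le132M^*/L_0\le e^{-2}M^*.$$

Now (8) gives $M^*\ge e^{-\eta D^2}$. By (9) and (6),

$$L^2/L_0^2\le\eta D^2+\log(4\varepsilon^{-2})\le2\eta D^2.$$

For small $\eta$, it follows that $[c-10L,c+10L]\subset[D/4,3D/4]$ and that

$$M=M(L)\ge e^{6L^2-D^2/64}.\tag{14}$$

This proves Claim 1 and the bound on $L$.

*Claim 2.* A pair contributing to $V'(s,s)$ has $z\le t+2L$. Hence

$$\Psi(t)\le\tfrac12e^{16L^2/L_0^2}e^{-2z^2/L_0^2}.$$

By (13), $V(s,s)\le6Me^{15L^2/L_0^2}\le Me^{L^2}$.

*Claim 3.* We evaluate $V(c-5L,c+5L)$ using (7). Consider the rectangle

$$\mathcal R=(c-5L,c+10L]\times(c-10L,c+5L],\qquad |\mathcal R|:=(\alpha\otimes\beta)(\mathcal R).$$

It contains $J\times J$, and $|\mathcal R|\le M(10L)\le Me^{L^2}$. Its contribution to (7) is

$$|\mathcal R|-\iint_{\mathcal R}\Psi(b-a)\,d\alpha\,d\beta\le|\mathcal R|-M\Psi(2L).$$

Every other pair in (7) has weight $\Psi(t)$ with $t\ge\max(5L,z/2)$. This weight is at most $\frac12e^{-6L^2}e^{-z^2/16}$. By (13), (10) and (14), these pairs contribute at most $4Me^{-6L^2}$.

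Since $\Psi(2L)\ge e^{-2-4L^2}$, we conclude that

$$V(c-5L,c+5L)\le|\mathcal R|-Me^{-5L^2}\le(1-e^{-6L^2})\,|\mathcal R|.$$

Thus (12) gives

$$\Psi\big(\xi(c+10L)-\zeta(c-10L)\big)\le1-e^{-6L^2}\le\Psi(-4L).$$

This is the first inequality. The second follows from (11) on exchanging $\alpha$ and $\beta$. ∎

The open intervals $(c-10L(c),c+10L(c))$ cover $[D/3,2D/3]$. By compactness and the Vitali covering lemma, finitely many of them are disjoint and have triples covering this interval. Order them from left to right as $(s_j,r_j)$, $1\le j\le n$, with associated $c_j,L_j,J_j,M_j$. Then

$$\Sigma:=\sum_{j=1}^nL_j\ge\frac D{180},\qquad L^*:=\max_jL_j\le L_0\sqrt{2\eta}\,D.\tag{15}$$

For small $\eta$ this forces $n>2N$. By Lemma 3.4(3), $\zeta(r_1)\ge-4L^*$ and $\zeta(s_n)\le\rho(u_0,u_1)+4L^*$. Hence $S=\xi+\zeta$ is finite and nondecreasing on $[r_1,s_n]$, and

$$S(s_n)-S(r_1)\le2\rho(u_0,u_1)+8L^*.\tag{16}$$

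**Lemma 3.5 (A run of windows).** *Let $2\le i$ and $k=i+N\le n-1$. With $\Delta=S(r_k)-S(s_i)$,*

$$\sum_{i<j<k}L_j\le2L_0N\Delta+9L_0\sqrt N\,(L_i+L_k).$$

*Proof.* Put $\tau_+=\zeta(r_k)-\xi(s_i)$ and $\tau_-=\xi(r_k)-\zeta(s_i)$. Their sum is $\Delta\ge0$. Both are at least $-4L_i$, by Lemma 3.4(3) and monotonicity.

The argument below is symmetric in $\alpha$ and $\beta$, so assume $\tau_-\le\tau_+$. Then $\tau_-\le\Delta$ and $\tau_+\le\Delta+4L_i$.

Write $\alpha_j=\alpha(J_j)$ and $\beta_j=\beta(J_j)$. We apply Lemma 3.3 with $(s,r)=(s_i,r_k)$ and $c=c'$, and use $\Psi(t)\ge e^{-2-t^2}$ for $t\ge0$. At the point of $J_j$ given by Lemma 3.4(1), inequality (12) yields

$$\beta_{j-1}\alpha_{j+1}\le M_j\exp\big(\Delta^2-L_j^2/L_0^2\big),\qquad i<j<k.$$

At the points $c_i+2L_i$ and $c_k-2L_k$, inequality (11) and Lemma 3.4(2) yield

$$\alpha_i\beta_{k-1}\le M_i\exp\big(L_i^2+2+(\Delta+4L_i)^2\big),$$

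$$\alpha_{i+1}\beta_k\le M_k\exp\big(L_k^2+2+(\Delta+4L_i)^2\big).$$

Multiply these $N+1$ inequalities. Each $\alpha_j$ and each $\beta_j$ with $i\le j\le k$ occurs exactly once on the left, so all the masses cancel. What remains gives

$$L_0^{-2}\sum_{i<j<k}L_j^2\le(N+3)\Delta^2+66L_i^2+L_k^2.$$

The Cauchy–Schwarz inequality completes the proof. ∎

*Proof of the upper bound in Theorem 2.1.* Sum Lemma 3.5 over $i$. Every $j$ with $N<j\le n-N$ is counted $N-1$ times on the left. The intervals $(s_i,r_{i+N})$ cover each point at most $N+1$ times. Hence (16) gives

$$(N-1)(\Sigma-2NL^*)\le2L_0N(N+1)\big(2\rho(u_0,u_1)+8L^*\big)+18L_0\sqrt N\,\Sigma.$$

Since $18L_0\sqrt N=0.45N$, the last term can be absorbed on the left. Thus

$$\Sigma\le C_1\big(\rho(u_0,u_1)+L^*\big),$$

where $C_1$ depends only on $L_0$ and $N$. Choose $\eta$ so small that also $C_1L_0\sqrt{2\eta}\le1/360$. Then (15) gives $D\le360\,C_1\,\rho(u_0,u_1)$. Together with Lemma 3.2, this proves the theorem. ∎

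## 4. The Bass measure in higher dimensions

*Proof of Theorem 2.4.* Here $C$ denotes constants depending only on $d$. Take $\phi$ right-continuous. Let $U,\Theta,Z$ be independent, with $\Theta$ uniform on the unit sphere. Put $B=a(U)\Theta+Z$ and $R=|B|$, and let $\theta$ be the angle between $B$ and $\Theta$.

The variable $\phi(R)$ has quantile function $Q_1$. By symmetry, $\mathbb E[F(B)\mid U,\Theta]$ is a multiple of $\Theta$. Since $F$ is odd and monotone, the coefficient is nonnegative and nondecreasing in $U$. So (1) gives

$$\mathbb E[\phi(R)\cos\theta\mid U]=Q_0(U).$$

Moreover, $T_1(u)\le\mathbb E(\phi(R)-y)^++(1-u)y$ for all $y$, with equality at $y=Q_1(u)$. Therefore

$$\begin{aligned}T_1(u)-T_0(u)\le{}&\mathbb E[(\phi(R)-y)^+;\,U\le u]+\mathbb E[(y-\phi(R))^+;\,U>u]\\&+\mathbb E[\phi(R)(1-\cos\theta);\,U>u],\end{aligned}\tag{17}$$

again with equality at $y=Q_1(u)$, where $Q_1(0):=0$. The last term has no counterpart in (2). It is positive, so the continuous function $\kappa$ is positive on $[0,1)$.

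*Proof of (5).* Take $u=1-\varepsilon$ and $y=Q_1(u)$. Pointwise,

$$(y-\phi(R))^++\phi(R)(1-\cos\theta)\ge\tfrac12\,y\,(1-\cos\theta).$$

Keep only the event $u<U\le1-\varepsilon/2$. Lemma A.2(3) gives

$$T_1(u)-T_0(u)\ge\frac{\varepsilon\,Q_1(u)}{4\pi\big(d+a(1-\varepsilon/2)^2\big)}.$$

*Proof of (4).* Let $a_0=a(1-2\varepsilon)$, $a_1=a(1-\varepsilon)$, $D=a_1-a_0$ and $T=T_1(1-\varepsilon)$. We may assume $D\ge1$ and $e^{-D^2/36}\le\varepsilon/D^2$, since otherwise $D\le C\sqrt{\log(1/\varepsilon)}$.

Let $\nu$ be the law of $a(U)$, and let $J=[a_0+D/3,a_1-D/3]$. For $c\in J$ we apply (17) with

$$u=G_\nu(c)\in[1-2\varepsilon,1-\varepsilon),\qquad y=\phi(c).$$

Write $R_s=|se_1+Z|$. By Lemma A.2(1), $\mathbb E\phi(R_{a_1})\le T/\varepsilon$. Since $\mathbb P(R_{a_1}\ge a_1)\ge\frac12$, also $\phi(a_1)\le2T/\varepsilon$.

Let $\beta$ be the restriction of $d\phi$ to $(0,a_1]$. For a measure $\omega$ put $\hat\omega(c)=\int e^{-(s-c)^2/4}\,\omega(ds)$. The first two terms of (17) add up to at most

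$$\iint_{c\text{ between }s,\,b}\mathbb P(|Z|\ge|s-b|)\,\nu(ds)\beta(db)+\mathbb E[\phi(R_c);\,R_c>a_1].\tag{18}$$

We have $\mathbb P(|Z|\ge t)\le2^{d/2}e^{-t^2/4}$, and $(s-b)^2\ge(s-c)^2+(b-c)^2$ on the domain of integration. So the double integral is at most $C\hat\nu(c)\hat\beta(c)$.

Since $\nu(a_0,\infty)\le2\varepsilon$, the average of $\hat\nu$ over $J$ is at most $e^{-D^2/36}+C\varepsilon/D\le C\varepsilon/D$. The average of $\hat\beta$ is at most $CT/(\varepsilon D)$. By Markov's inequality there is $c\in J$ at which both functions are at most three times these bounds. For this $c$, the double integral in (18) is at most $CT/D^2$.

As $c\ge a_1/3$, Lemma A.2(2) bounds the second term of (18) by

$$Ce^{-D^2/18}\,T/\varepsilon\le CT/D^2.$$

As $c\ge D/3$, Lemma A.2(3) and (4) bound the last term of (17) by $18d\,T_1(u)/D^2$. Since $T\le T_1(u)$, we obtain $\kappa(u)\le C/D^2$. This proves (4).

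*Moments.* Let $x_k=\kappa_*(1-2^{-k})^{-1/2}+\sqrt k$. By (4),

$$a(1-2^{-n})\le a(1/2)+C\sum_{k\le n}x_k.$$

For every $q>0$,

$$\sum_n2^{-n}\Big(\sum_{k\le n}x_k\Big)^q\le C_q\sum_n2^{-n}x_n^q.$$

This follows from subadditivity if $q\le1$, and from Young's convolution inequality if $q\ge1$. The right side is finite when $\int_0^1\kappa_*^{-q/2}<\infty$, and then $\alpha\in\mathcal P_q$.

Conversely, assume (T). By (5) and the monotonicity of $a$, there is a constant $K$, depending on the marginals, with $\kappa_*(u)^{-1}\le K\big(1+a(\frac{1+u}2)^2\big)$ for all $u$. Raise this to the power $q/2$ and integrate. ∎

*Proof of Proposition 2.5.* Write $F=\nabla\psi$ and $\Lambda=\psi*\gamma$. Since $\mu_0$ is not carried by a hyperplane, $\nabla^2\Lambda$ is positive definite. By [12, Theorem 26.5], $\nabla\Lambda$ is a diffeomorphism onto an open convex set, with inverse $\nabla w$, where $w$ is the convex conjugate of $\Lambda$. This set carries $\mu_0$, so it contains the open centred ball with the same radius as $\operatorname{supp}\mu_0$. Also $\alpha=(\nabla w)_\#\mu_0$.

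We have $\nabla^2\Lambda(b)=\mathbb E[F(b+Z)Z^\top]$ and $|F|\le1$. Bessel's inequality gives

$$|\nabla^2\Lambda|_{\rm HS}^2\le1-|\nabla\Lambda|^2.$$

So the squared reciprocals of the eigenvalues of $\nabla^2w(x)$ sum to at most $1-|x|^2$. The trace of $\nabla^2w(x)$ on any hyperplane is therefore at least $(d-1)^{3/2}(1-|x|^2)^{-1/2}$.

On the sphere of radius $r$, the tangential trace equals $r^{-2}\Delta_{\mathbb S}w+(d-1)\partial_rw/r$. The first term has mean zero. Hence the spherical mean of $|\nabla w|$ is at least $r\sqrt{(d-1)/(1-r^2)}$. Apply Jensen's inequality and integrate in $r$. ∎

## 5. Examples

For slowly varying marginals on the line, $\rho$ is comparable to an ordinary integral. Let $g(x)=\int(x-z)^+(\mu_1-\mu_0)(dz)$.

**Proposition 5.1.** *Suppose that $I=\{g>0\}$ is an interval carrying $\mu_0$, and that $\mu_0$ has a positive density $f$ on $I$. Assume that $f$ and $\sigma=\sqrt{g/f}$ are $C^1$, and that $|\sigma'|+\sigma|f'/f|\to0$ at both ends of $I$. Let $\lambda$ be a primitive of $1/\sigma$. Then a Bass measure lies in $\mathcal P_q$ if and only if $\lambda\in L^q(\mu_0)$.*

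*Proof.* Constants may depend on the marginals. As functions of $\lambda$, both $\log f$ and $\log\sigma$ are Lipschitz, with derivatives tending to zero at the ends. Since $g=f\sigma^2\to0$ there, $\lambda$ maps $I$ onto $\mathbb R$.

Write $G=G_{\mu_0}$. By Corollary 2.2 it suffices to prove, for $x<\tilde x$,

$$c\big(\lambda(\tilde x)-\lambda(x)\big)-C\le\rho(G(x),G(\tilde x))\le C\big(\lambda(\tilde x)-\lambda(x)\big).\tag{19}$$

For the lower bound, note that $W(G(x'),x')=g(x')$. If $x<x'<y$ are spaced by $2$ in the coordinate $\lambda$, then

$$p_+(G(x),y)\le\frac{g(x')}{(G(x')-G(x))(y-x')}\longrightarrow\frac14$$

at the ends of $I$. The same holds for $p_-$. Near the ends, each interval of $\lambda$-length $8$ therefore contributes at least $2\ell(1/3)>0$ to $\rho$.

For the upper bound, let $x<y$ in $I$, $u=G(x)$ and $t=\lambda(y)-\lambda(x)$. Take $u'>u$ and $y'<y$, and put $\mathcal A=(u'-u)(y-y')$. Identity (2) for the pair $(\mu_0,\mu_0)$ gives

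$$W(u',y')\ge g(y')+\int_u^{u'}(Q_{\mu_0}-y')^+.$$

If $y'\le\lambda^{-1}(\lambda(x)-1)$, then

$$\frac{\mathcal A}{W(u',y')}\le\frac{y-y'}{x-y'}\le1+Cte^{Ct}.$$

Otherwise $g(y')\ge ce^{-Ct}g(x)$, and

$$\mathcal A\le W(u',y')+(y-x)(G(y)-G(x))\le W(u',y')+t^2e^{Ct}g(x).$$

So in all cases $p_+(u,y)\ge(1+Cte^{Ct})^{-1}$, which implies $\ell(p_+(u,y))\le Ct$ whenever $p_+(u,y)<1$. Reflection gives the corresponding bound for $p_-$. By Lemma 3.1 a separating level lies between $x$ and $\tilde x$, and (19) follows. ∎

**Example 5.2 (Every tail exponent on the line).** Let $\mu_0$ be uniform on $(-1,1)$. For $k>2$ and small $c>0$, put $g=c(1-x^2)^k$ and let $\mu_1$ have density $\frac12+g''$ on $(-1,1)$. The pair is irreducible, and $|\lambda(x)|\asymp(1-|x|)^{1-k/2}$ near the endpoints. Hence

$$\alpha\in\mathcal P_q\iff q<\frac2{k-2}.$$

For $k=3$ the variance is infinite, and for $k=4$ the mean is. In both cases the densities are polynomials bounded away from zero.

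**Example 5.3 (Slow variation is needed).** Let $\mu_1$ be uniform on $\{0,1\}$. Let $\mu_0$ be symmetric about $\frac12$, with a smooth positive density on $(0,1)$ and $G_{\mu_0}(x)=\log^{-2}(1/x)$ near $0$. Then $1/\sigma\asymp x^{-1}\log^{-3/2}(1/x)$ near $0$, so $\lambda$ is bounded. However, $F=\mathbf 1_{[0,\infty)}$ gives

$$\alpha(-\infty,-t]=G_{\mu_0}(\Psi(t))\sim4t^{-4}.$$

Thus $\lambda$ cannot replace $\rho$ in general.

**Example 5.4 (Separated implied variances).** Let $\nu_s$ be the law of $e^{sZ-s^2/2}$. Suppose that $\mu_0\le_{\rm cx}\nu_s$ and $\nu_t\le_{\rm cx}\mu_1$ for some $0<s<t$. For positive prices, this says that total implied variance is at most $s^2$ at the first maturity and at least $t^2$ at the second.

The pair $(\nu_s,\nu_t)$ has a Gaussian Bass measure, of variance $s^2/(t^2-s^2)$. By Corollary 2.3, every Bass measure for $(\mu_0,\mu_1)$ is sub-Gaussian, however irregular the marginals are.

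**Example 5.5 (Radial contractions).** Let $d\ge2$ and let $\mu_1$ satisfy (T). Suppose that $1-Q_0(u)/Q_1(u)\asymp(1-u)^k$ as $u\to1$, for some $k>0$. Then $\kappa_*(u)\asymp(1-u)^k$, so for a radial Bass pair

$$\alpha\in\mathcal P_q\iff q<\frac2k.$$

The two examples of [11] with target the unit circle are the cases $k=1$ and $k=2$.

## Appendix A. Auxiliary Results

**Lemma A.1.** *For $t,x\ge0$,*

$$\Psi(t)\ge e^{-2-t^2},\qquad \Psi(x+t)\le e^{-t^2/2}\Psi(x),\qquad t\Psi(t)\le\varphi(t).$$

*Proof.* The first inequality follows from $\Psi(t)\ge\varphi(t+1)$. For the second, integrate $\varphi(s+t)\le e^{-t^2/2}\varphi(s)$ over $s\ge x$. For the third, use $\int_t^\infty s\varphi(s)\,ds=\varphi(t)$. ∎

**Lemma A.2.** *Let $d\ge2$ and $s\ge0$. Put $R_s=|se_1+Z|$, and let $\theta_s$ be the angle between $se_1+Z$ and $e_1$.*

1. *$R_s$ is stochastically increasing in $s$.*
2. *If $s/3\le c\le s$, then on $(s,\infty)$ the density of $R_c$ is at most $C_de^{-(s-c)^2/2}$ times that of $R_s$.*
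3. *$\dfrac1{\pi(d+s^2)}\le\mathbb E[1-\cos\theta_s]\le\dfrac{2d}{s^2}$.*
4. *For nondecreasing $\phi\ge0$, $\ \mathbb E[\phi(R_s)(1-\cos\theta_s)]\le\mathbb E[\phi(R_s)]\,\mathbb E[1-\cos\theta_s]$.*

*Proof.* For (1), condition on $Z_2,\dots,Z_d$ and use that $\gamma[-r-s,r-s]$ decreases in $s\ge0$.

For (2), polar coordinates show that $R_s$ has density

$$c_d\,r^{d-1}e^{-(r-s)^2/2}\,\omega(sr),\qquad \omega(x)=\mathbb E\,e^{-x(1-\Theta_1)}.$$

The density of $\Theta_1$ is proportional to $(1-t^2)^{(d-3)/2}$, so $\omega(x)\asymp(1+x)^{-(d-1)/2}$. Now use $(r-c)^2\ge(r-s)^2+(s-c)^2$ for $r\ge s$.

For (3), we have

$$\frac{Z_2^2}{2R_s^2}\le1-\cos\theta_s\le\frac{2|Z|^2}{s^2}.$$

By Cauchy–Schwarz, $\mathbb E[Z_2^2/R_s^2]\ge(\mathbb E|Z_2|)^2/\mathbb ER_s^2=2/(\pi(d+s^2))$.

For (4), given $R_s=r$, the law of $\cos\theta_s$ is that of $\Theta_1$ tilted by $e^{sr\Theta_1}$. Its mean is nondecreasing in $r$. The claim is then Chebyshev's inequality for oppositely monotone functions. ∎
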